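# An elementary approach to the differential positivity of stable hyperbolic limit cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system is differentially positive when its linearized flow preserves a field of cones. Mauroy, Forni, and Sepulchre showed that a stable hyperbolic limit cycle in $\mathbb R^n$ makes a system strictly differentially positive on the whole basin of attraction. They assume a $C^2$ vector field and a diagonalizable monodromy matrix, and rely on a global linearization theorem. We give a short, self-contained proof that uses neither linearizing coordinates nor stable fibrations. The cones are defined on the entire basin by one limit and one integral along trajectories. The proof holds for $C^1$ vector fields and does not need diagonalizability. A separate approximation argument makes the cone field $C^\infty$.

## I. Introduction

The flow of a positive linear system maps a cone into itself. When the cone is mapped strictly inside itself, all of its rays approach a single direction. Differential positivity [1] asks the same of the linearization of a nonlinear system, with a cone that may depend on the state. The property can certify oscillations. If the cones contract on a compact forward invariant region without fixed points, and the vector field lies uniformly inside them, then the region contains an attractive periodic orbit [2, Theorem 6].

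The converse question is whether every stable hyperbolic limit cycle admits contracting cones on its basin of attraction. The difficulty is global: the basin is not compact, yet the cones must contract uniformly on all of it. Mauroy, Forni, and Sepulchre answered the question in [3, Proposition 4], for $C^2$ vector fields and diagonalizable monodromy matrices. They build the cones from $n$ Koopman eigenfunctions, which come from a $C^1$ linearization of the flow on the basin [4]. The same authors later treated all compact one-dimensional normally hyperbolic attractors of $C^1$ vector fields [5]. That proof starts from an adapted metric on the attractor and uses the stable fibration theorem to extend the cones away from it.

This paper proves the limit cycle theorem without either tool. We split a solution of the linearized dynamics into a multiple $a(t)f$ of the vector field and an orthogonal part $p(t)$. For small $\nu>0$, the cone consists of the initial conditions for which

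$$
\lim_{t\to\infty}a(t)\;\ge\;\Big(\int_0^\infty e^{\nu t}|p(t)|^2\,dt\Big)^{1/2}.
$$

Shifting the initial time leaves the left side unchanged and shrinks the right side at a rate independent of the state. Uniform contraction is therefore automatic. The only estimate needed is the exponential decay of $p$, with a constant that may depend on the initial state. The weaker hypotheses of our statement are already covered by [5], so the contribution is the proof.

Several ingredients come from earlier work. Obtaining a cone by comparing observables of the linearized dynamics is the idea of [3, Proposition 1], and quadratic forms are a standard way to describe invariant cones (see e.g. [6]). The integral above is a weighted version of the one Giesl uses to construct contraction metrics [7, Theorem 3.1]. Giesl also proves the decay of $p$ for $C^2$ vector fields, using Floquet theory, a synchronization of trajectories, and Gronwall estimates. We obtain it from a product of matrices. The principle that transverse decay forces an asymptotic phase appears in [8].

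Section II recalls the definitions and proves the decay estimate. Section III turns two observables into a cone field, and Section IV applies this to limit cycles. The propositions are proved in the appendix.

## II. A short review of differential positivity and transverse dynamics

### A. Flow and prolonged dynamics

Let $\Sigma$ be the system $\dot x=f(x)$ on $\mathbb R^n$, with $f\in C^1$ and flow $\psi^t$. We write $\partial$ for the differential in $x$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the induced matrix norm. We work on an open, forward invariant set $\mathcal X$ on which trajectories exist for all $t\ge0$.

The prolonged system on $T\mathcal X=\mathcal X\times\mathbb R^n$ is

$$
\delta\Sigma:\qquad \dot x=f(x),\qquad \dot{\delta x}=\partial f(x)\,\delta x .
$$

It acts on observables $g:T\mathcal X\to\mathbb R$ by

$$
\tilde U^tg(x,\delta x)=g\big(\psi^t(x),\partial\psi^t(x)\delta x\big).
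$$

The vector field itself solves the linearized equation, that is,

$$
\partial\psi^t(x)f(x)=f(\psi^t(x)). \tag{1}
$$

### B. Differential positivity

A cone field assigns a closed, convex, pointed cone with nonempty interior to each $x\in\mathcal X$.

**Definition 1 (Strict differential positivity [1], [3]).** The system $\Sigma$ is strictly differentially positive in $\mathcal X$ if there are cone fields $\mathcal K,\mathcal R$, with $\mathcal R(x)\subset\operatorname{int}\mathcal K(x)\cup\{0\}$, and a time $T>0$ such that, for every $x\in\mathcal X$,

$$
\begin{aligned}
\partial\psi^t(x)\mathcal K(x)&\subseteq\mathcal K(\psi^t(x))&&\text{for } t\ge0,\\
\partial\psi^t(x)\mathcal K(x)&\subseteq\mathcal R(\psi^t(x))&&\text{for } t\ge T .
\end{aligned} \tag{2}
$$

The cone fields must also satisfy two regularity conditions.

- **(R1)** For all $x_1,x_2\in\mathcal X$, some linear isomorphism maps $\mathcal K(x_1)$ onto $\mathcal K(x_2)$ and $\mathcal R(x_1)$ onto $\mathcal R(x_2)$.
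- **(R2)** There are finitely many functions $k_i:T\mathcal X\to\mathbb R$ and a constant $\varepsilon>0$ such that $\mathcal K(x)$ is given by the inequalities $k_i(x,\delta x)\ge0$, and $\mathcal R(x)\setminus\{0\}$ by the inequalities $k_i(x,\delta x/|\delta x|)\ge\varepsilon$. $\diamond$

We call the cone fields continuous, or smooth, when the $k_i$ are continuous, or $C^\infty$. The conventions of [3] ask for smooth $k_i$, while the construction there uses differentials of $C^1$ functions and yields continuous ones. We prove the theorem under both readings.

### C. Transverse dynamics

A *stable hyperbolic limit cycle* is an asymptotically stable periodic orbit $\Gamma$, of period $\tau>0$, whose monodromy matrix $\partial\psi^\tau(x_0)$, $x_0\in\Gamma$, has $n-1$ eigenvalues in the open unit disc, counted with multiplicity. We fix $\nu>0$ such that these eigenvalues have modulus less than $e^{-\nu\tau}$.

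The basin of attraction $\mathcal B$ of $\Gamma$ is open and contains no zero of $f$. Its compact subsets are attracted uniformly: for every compact $C\subset\mathcal B$ and every neighborhood $N$ of $\Gamma$, there is $t_0\geq 0$ with

$$
\psi^t(C)\subseteq N\qquad\text{for all } t\ge t_0. \tag{3}
$$

Indeed, stability gives an open neighborhood $V$ of $\Gamma$ whose forward trajectories stay in $N$, and finitely many of the open sets $\{x\in\mathcal B:\psi^t(x)\in V\}$, $t\ge0$, cover $C$.

For $x\in\mathcal B$, let $P(x)$ be the orthogonal projection onto $f(x)^\perp$, and consider the linear Poincaré flow

$$
M^t(x)=P(\psi^t(x))\,\partial\psi^t(x).
$$

By (1), $M^t(x)f(x)=0$. Thus $M^t(x)P(x)=M^t(x)$, and the chain rule gives

$$
M^{t+s}(x)=M^t(\psi^s(x))\,M^s(x). \tag{4}
$$

**Lemma 1.** Let $C$ be a compact subset of the basin $\mathcal B$ of a stable hyperbolic limit cycle. The forward trajectories from $C$ remain in a compact subset of $\mathcal B$, and there is a constant $c$ such that $\|M^t(x)\|\le c\,e^{-\nu t}$ for all $x\in C$ and $t\ge0$. $\diamond$

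*Proof.* In the splitting $\mathbb Rf(x_0)\oplus f(x_0)^\perp$, identity (1) gives

$$
\partial\psi^\tau(x_0)=\begin{pmatrix}1&*\\0&B\end{pmatrix},\qquad
M^\tau(x_0)=\begin{pmatrix}0&0\\0&B\end{pmatrix}.
$$

The spectral radius of $M^\tau(x_0)$ is therefore less than $e^{-\nu\tau}$. Every $x\in\Gamma$ equals $\psi^s(x_0)$ for some $s\in[0,\tau]$, and by (4),

$$
M^{(m+1)\tau}(x)=M^s(x_0)\,\big(M^\tau(x_0)\big)^m\,M^{\tau-s}(x).
$$

The outer factors are bounded uniformly in $s$. Hence $\|M^\ell\|<e^{-\nu\ell}$ on $\Gamma$ for $\ell=(m+1)\tau$ with $m$ large. By continuity, this inequality holds on a compact neighborhood $N\subset\mathcal B$ of $\Gamma$.

Take $t_0$ as in (3). The trajectories from $C$ remain in the compact set $N\cup\bigcup_{0\le t\le t_0}\psi^t(C)$. For $t\ge t_0$, write $t=t_0+j\ell+s$ with an integer $j\ge0$ and $0\le s<\ell$. By (4), $M^t(x)$ is the product of two uniformly bounded factors and $j$ factors of norm at most $e^{-\nu\ell}$. This proves the bound for $t\ge t_0$. For $t\le t_0$ it follows from compactness. $\blacksquare$

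## III. From two observables to cone fields

In [3, Proposition 1], a cone is built from $n$ eigenfunctions of $\tilde U^t$. The following variant needs only one conserved observable and one decaying observable.

**Proposition 1.** Let $\nu>0$, and let $\theta,q:T\mathcal X\to\mathbb R$ be continuous functions with the following properties.

1. For each $x$, $\theta(x,\cdot)$ is linear and $q(x,\cdot)$ is a positive semidefinite quadratic form. The kernel of $q(x,\cdot)$ is a line, on which $\theta(x,\cdot)$ is not identically zero.
2. For all $t\ge0$, $\tilde U^t\theta=\theta$ and $\tilde U^tq\le e^{-\nu t}q$.

Then $\Sigma$ is strictly differentially positive in $\mathcal X$, with $T=(\ln4)/\nu$ and the continuous cone fields

$$
\begin{aligned}
\mathcal K(x)&=\big\{\delta x:\ \theta(x,\delta x)\ge\sqrt{q(x,\delta x)}\big\},\\
\mathcal R(x)&=\big\{\delta x:\ \theta(x,\delta x)\ge2\sqrt{q(x,\delta x)}\big\}.
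\end{aligned} \tag{5}
$$

$\diamond$

## IV. Converse results for limit cycles

For $(x,\delta x)\in T\mathcal B$, define the scalar $a(t)$ and the vector $p(t)$ by the orthogonal decomposition

$$
\partial\psi^t(x)\delta x=a(t)f(\psi^t(x))+p(t),\qquad p(t)=M^t(x)\delta x, \tag{6}
$$

and set

$$
\theta(x,\delta x)=\lim_{t\to\infty}a(t),\qquad
q(x,\delta x)=\int_0^\infty e^{\nu t}|p(t)|^2\,dt. \tag{7}
$$

One may think of $\theta$ as the eventual time shift caused by the perturbation $\delta x$, and of $q$ as its transverse energy. The next proposition is the main result.

**Proposition 2 (Stable hyperbolic limit cycle).** Let $\Gamma$ be a stable hyperbolic limit cycle of a $C^1$ vector field $f$ on $\mathbb R^n$, with basin of attraction $\mathcal B$. The observables (7) are well defined and satisfy the hypotheses of Proposition 1 on $\mathcal X=\mathcal B$. Hence $\Sigma$ is strictly differentially positive in all of $\mathcal B$, with the continuous cone fields (5). Moreover, $f(x)\in\operatorname{int}\mathcal R(x)$ for all $x\in\mathcal B$. $\diamond$

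**Remark 1.** When the flow is also backward complete, the Perron-Frobenius vector field of these cones is $f/|f|$. To see this, take $v_t\in\partial\psi^t(\psi^{-t}(x))\mathcal K(\psi^{-t}(x))$, scaled so that $\theta(x,v_t)=1$. Property 2 gives $q(x,v_t)\le e^{-\nu t}$. Since $\theta(x,f(x))=1$ and $q(x,f(x))=0$, the positive definite form $\theta^2+q$ is at most $e^{-\nu t}$ on $v_t-f(x)$. Thus $v_t\to f(x)$. $\diamond$

Proposition 2 provides the same regularity as the construction in [3]. The following supplement is needed only if the cone fields are required to be smooth.

**Proposition 3 (Smooth cone fields).** Under the hypotheses of Proposition 2, $\Sigma$ is strictly differentially positive in $\mathcal B$ with respect to smooth cone fields. $\diamond$

## V. Conclusion

Strict differential positivity on the basin of a stable hyperbolic limit cycle follows from one decay estimate and a shift of time. The $n-1$ stable Koopman eigenfunctions of [3] can be replaced by a single observable that satisfies an inequality, and such an observable is given by an integral. The argument uses the invariant direction supplied by the nonvanishing vector field. It therefore does not address the separate result of [3] on fixed points, or those attractors in [5] that contain fixed points.

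## Appendix

*Proof of Proposition 1.* By property 1, each tangent space has linear coordinates $(\alpha,\xi)\in\mathbb R\times\mathbb R^{n-1}$ in which $\theta=\alpha$ and $q=|\xi|^2$. In these coordinates, the sets (5) are the fixed circular cones $\{\alpha\ge|\xi|\}$ and $\{\alpha\ge2|\xi|\}$. So they are cone fields, $\mathcal R(x)\subset\operatorname{int}\mathcal K(x)\cup\{0\}$, and (R1) holds.

At any $(x,\delta x)$ with $\delta x\in\mathcal K(x)$, property 2 gives

$$
\tilde U^t\theta=\theta\ge\sqrt q\ge e^{\nu t/2}\sqrt{\tilde U^tq}\qquad(t\ge0).
$$

Since $e^{\nu T/2}=2$, both inclusions in (2) follow.

For (R2), put $\rho=\theta/\sqrt{\theta^2+q}$ for $\delta x\ne0$. The nonzero vectors of $\mathcal K$ and $\mathcal R$ are given by $\rho\ge1/\sqrt2$ and $\rho\ge2/\sqrt5$, respectively. We may thus take $\varepsilon=2/\sqrt5-1/\sqrt2$ and the single continuous function

$$
k(x,\delta x)=e^{1-1/|\delta x|^2}\big(\rho(x,\delta x)-1/\sqrt2\big),\qquad k(x,0)=0. \tag{8}
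$$

$\blacksquare$

*Proof of Proposition 2.*

*Convergence.* In this step $f$ and $\partial f$ are evaluated at $\psi^t(x)$. Both $af+p$ and $f$ solve the linearized equation, so $\dot af+\dot p=\partial f\,p$. Differentiating $f^\top p=0$ gives $f^\top\dot p=-f^\top\partial f^\top p$. Together these identities yield

$$
\dot a=\frac{f^\top(\partial f+\partial f^\top)\,p}{|f|^2}.
$$

Let $x$ range over a compact subset of $\mathcal B$. By Lemma 1, $\partial f$ and $1/|f|$ are uniformly bounded along the trajectories, and there is a constant $c'$ such that

$$
|p(t)|+|\dot a(t)|\le c'e^{-\nu t}|\delta x|\qquad(t\ge0).
$$

The limit and the integral in (7) therefore converge uniformly on compact subsets of $T\mathcal B$. In particular, $\theta$ and $q$ are continuous.

*Property 1.* Both $a(t)$ and $p(t)$ are linear in $\delta x$, so $\theta$ is linear and $q$ is a positive semidefinite quadratic form. If $q(x,\delta x)=0$, then $p(0)=0$, so $\delta x\in\mathbb Rf(x)$. For $\delta x=f(x)$, identity (1) gives $a\equiv1$ and $p\equiv0$, so $\theta=1$ and $q=0$. This proves property 1 and shows that $f(x)\in\operatorname{int}\mathcal R(x)$.

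*Property 2.* Moving the initial condition forward by a time $t$ replaces $a(\cdot)$ and $p(\cdot)$ with $a(t+\cdot)$ and $p(t+\cdot)$. Hence

$$
\tilde U^t\theta=\theta,\qquad
\tilde U^tq=e^{-\nu t}\int_t^\infty e^{\nu s}|p(s)|^2\,ds, \tag{9}
$$

and the last expression is at most $e^{-\nu t}q$ for $t\ge0$. $\blacksquare$

*Proof of Proposition 3.* We express the contraction as a differential inequality and preserve it under approximation. This is the classical method for smoothing Lyapunov functions [9], and we include the details. A dot denotes the derivative along $\Sigma$ or $\delta\Sigma$.

*A differential inequality.* The identities (9) also hold for small negative $t$. They give $\dot\theta=0$ and $\dot q=-\nu q-|P(x)\delta x|^2$. Therefore $\rho=\theta/\sqrt{\theta^2+q}$ satisfies

$$
\dot\rho\ge\tfrac\nu2\,\rho(1-\rho^2)\ge0.04\,\nu\qquad\text{whenever } 0.65\le\rho\le0.95. \tag{10}
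$$

Let $G(x)$ be the symmetric positive definite matrix of $\theta^2+q$. Then $\theta=f^\top G\,\delta x$ and $f^\top Gf=1$, so $\rho$ is the cosine of the angle between $\delta x$ and $f(x)$ in the inner product $G(x)$. The matrix of $\tilde U^t(\theta^2+q)$ is $\partial\psi^t(x)^\top G(\psi^t(x))\,\partial\psi^t(x)$. Since $\partial\psi^t(x)$ is invertible and differentiable in $t$, the derivative $\dot G$ exists and satisfies

$$
\delta x^\top\big(\dot G+\partial f^\top G+G\,\partial f\big)\delta x=\dot q .
$$

Thus the pair $u=(G,f)$ and its derivative $\dot u$ are continuous.

For a smooth pair $\hat u=(\hat G,\hat f)$ with $\hat G$ symmetric, let $\hat\rho$ be the corresponding cosine. Derivatives are still taken along the original system. The values of $\hat\rho$ and $\dot{\hat\rho}$ depend continuously on $(x,\delta x/|\delta x|,\hat u(x),\dot{\hat u}(x))$. So each compact $C\subset\mathcal B$ has a tolerance $\eta_C>0$ with the following property. If $|\hat u-u|+|\dot{\hat u}-\dot u|\le\eta_C$ at a point $x\in C$, then $\hat G(x)$ is positive definite, $\hat f(x)\ne0$, and

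$$
|\hat\rho-\rho|\le0.05,\qquad|\dot{\hat\rho}-\dot\rho|\le0.02\,\nu \tag{11}
$$

at $(x,\delta x)$ for all $\delta x\ne0$.

*Approximation.* For a continuous function $w$ on $\mathcal B$ and $h>0$, put $A_hw=\frac1h\int_0^hw\circ\psi^s\,ds$. Its derivative along $\Sigma$ is $(w\circ\psi^h-w)/h$, which equals $A_h\dot u$ when $w=u$. On a given compact set $C$, make three successive approximations:

1. Replace $u$ by $A_hu$, with $h$ small.
2. Replace $A_hu$ by the $C^1$ function $A_hw$, where $w$ is a polynomial uniformly close to $u$ on $\bigcup_{0\le s\le h}\psi^s(C)$.
3. Mollify $A_hw$ in a neighborhood of $C$.

Each step changes the function and its derivative along $\Sigma$ by an arbitrarily small amount, uniformly on $C$.

Now take a smooth, locally finite partition of unity $(\chi_i)_{i\ge1}$ on $\mathcal B$ with compact supports $C_i$. By the preceding construction, there are functions $u_i$, smooth near $C_i$, such that $e_i=\chi_i(u_i-u)$ satisfies $|e_i|+|\dot e_i|\le2^{-i}\eta_{C_i}$. The function $\hat u=\sum_i\chi_iu_i=u+\sum_ie_i$ is smooth. At any $x$, its error $|\hat u-u|+|\dot{\hat u}-\dot u|$ is at most $\max\{\eta_{C_i}:x\in C_i\}$. Hence (11) holds throughout $\mathcal B$.

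*The cones.* Define new cone fields by $\hat\rho\ge1/\sqrt2$ and $\hat\rho\ge2/\sqrt5$, together with the zero vector. They are coaxial circular cones of fixed angles for $\hat G(x)$, so they are strictly nested and satisfy (R1). Formula (8), with $\hat\rho$ in place of $\rho$, gives (R2). This function $k$ is smooth also at $\delta x=0$: by homogeneity, each derivative of $\hat\rho$ grows at most like a power of $1/|\delta x|$, locally uniformly in $x$, and the exponential factor dominates.

Finally, (10) and (11) give $\dot{\hat\rho}\ge0.02\,\nu$ whenever $1/\sqrt2\le\hat\rho\le2/\sqrt5$. Along a trajectory, $\hat\rho$ can therefore cross neither level downward. Since the levels differ by less than $0.2$, it rises from the lower to the upper one within time $10/\nu$. This proves (2) with $T=10/\nu$. $\blacksquare$
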